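\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\Coin}{\textnormal{\textsc{Coin}}}
\newcommand{\Value}{\textnormal{\textsc{Value}}}
\newcommand{\MinCoin}{\textnormal{\textsc{MinCoin}}}
\newcommand{\Jump}{\textnormal{\textsc{Jump}}}

\title{The Costs of Search and Risk Add:\\
Sample Complexity of Entropic Risk-Aware Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many simulator calls are needed to plan in a Markov decision process (MDP) with an arbitrary state space under the \textit{entropic risk measure} (ERM). With $A$ actions, horizon $H$, costs in $[0,1]$ and risk parameter $\beta\ge1$, search alone requires about $A^H$ calls and risk estimation alone about $e^{\beta H}$. We show that these two costs \textit{add rather than multiply}: the minimax sample complexity grows with the horizon as $\Theta(A+e^{\beta})^H$. Once $e^\beta$ exceeds a constant multiple of $A$, it is $\Theta(Ae^{\beta H})$ at constant relative accuracy, the same as for a single $A$-armed bandit. Our planner needs no action gaps, has a nearly optimal dependence on the accuracy, and yields a near-optimal closed-loop policy. We also show that every planner that simulates trajectories from the root, including the existing Monte Carlo tree search algorithms for the ERM, must pay the product $(Ae^{\beta})^H$. The main tool is a procedure that turns $A$ coins with random running times into one coin whose bias and running time are both governed by the least likely coin.
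\end{abstract}

\section{Introduction}
Sampling-based planners choose an action in a Markov decision process (MDP) by simulating the future of the current state. Sparse sampling \citep{kearns} showed that the number of simulator calls need not depend on the number of states. Monte Carlo tree search (MCTS) \citep{kocsis,shah} made the approach practical by running repeated trajectories from the root. The price of ignoring the size of the state space is \textit{search}: with $A$ actions and horizon $H$, about $A^H$ calls are unavoidable.

A second price appears when the agent is averse to risk. The \textit{entropic risk measure} (ERM) \citep{howard} with parameter $\beta>0$ weights an outcome by the exponential of $\beta$ times its cost. With costs in $[0,1]$ at each step, an event of probability $e^{-\beta H}$ can therefore decide which action is best. About $e^{\beta H}$ samples are needed even when there is nothing to search \citep{mortensen,essakine}.

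How the two prices combine has remained open. \citet{santos} propose ERM-MCTS and prove that its root estimate converges at rate $n^{-1/2}$ after $n$ iterations. Their constants, including those in the exploration bonuses, depend recursively on the number of states and on unknown action gaps. They ask how the sample complexities of different approaches to this problem compare. The available results point to a product. The sharp tabular bound of \citet{essakine} is proportional to $e^{\beta H}$ times the number of state-action pairs, which is $(Ae^\beta)^H$ already on a deterministic tree. A reduction to risk-neutral planning needs accuracy of order $e^{-\beta H}$, which gives $(Ae^{2\beta})^H$ at best.

In this work, we show that the product can be avoided. Take costs in $[0,1]$ and $\beta\ge1$, and let the target error be a small constant times $1/\beta$. For absolute constants $c_1,c_2>0$, the minimax number of calls $\N$ satisfies
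\begin{equation}\label{eq:headline}
c_1\,Ae^{\beta}\max\{A,e^{\beta}\}^{H-1}\;\le\;\N\;\le\;c_2\,Ae^{\beta}\max\{c_2A,e^{\beta}\}^{H-1}.
\end{equation}
Thus there are two regimes, separated at $\beta=\ln A+O(1)$. Below the threshold, risk aversion changes the growth rate by at most a constant factor. Above it, \textit{planning over an arbitrary state space costs a constant times as much as solving one bandit problem}. Neither conclusion is available to MCTS: every planner that simulates trajectories from the root needs $\Omega((Ae^\beta)^H)$ calls.

The reason for \eqref{eq:headline} is that the tree is wide only at depths where little risk remains. At depth $h$ there are $A^h$ action sequences, but the remaining costs can only create rare events of probability $e^{-\beta(H-h)}$. To exploit this, a planner must spend effort on a state in proportion to its exponentiated optimal value, which it does not know. We achieve this by rejection sampling. Each state is given a coin whose bias \textit{and whose running time} are both proportional to that value. The difficulty is to preserve the second property through a minimum over actions, because the bad actions have the expensive coins.

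We first treat a single decision node in Sec.~\ref{sec:bandits}, where we resolve this difficulty. In Sec.~\ref{sec:tree}, we apply the bandit results recursively and obtain the planner and its guarantee. In Sec.~\ref{sec:lower}, we give the lower bounds and derive \eqref{eq:headline}. Appendix~\ref{app:related} discusses related work and the origin of the standard tools we use.

\paragraph{Contributions}
Our main contribution is a \textit{characterization of the sample complexity of entropic risk-aware planning}, for all $\beta>0$ and arbitrary per-step cost ranges (Theos.~\ref{theo:upper} and~\ref{theo:lower}). It is tight up to a constant factor on $A$ and an arbitrarily small loss in the exponent of the accuracy. We also prove an exponential separation from trajectory-based planners, and we construct the coin for a minimum on which the upper bound rests (Theo.~\ref{theo:mincoin}).

\section{Background}

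\subsection{Markov decision processes}
We consider MDPs with a standard Borel state space, an action set $\A$ of size $A\ge2$, a horizon $H\ge1$ and an initial state $s_0$. A \textit{call} $(h,s,a)$ to the simulator, with $h\in\{0,\dots,H-1\}$, returns an independent sample $(c,s')\sim P_h(\cdot\mid s,a)$ of the cost and the next state.

\begin{assumption}\label{ass:mdp}
The cost at step $h$ lies in $[0,r_h]$, where $r_0,\dots,r_{H-1}\ge0$ are known and $r_{H-1}>0$.
\end{assumption}

\noindent Discounting is absorbed into the costs, so that $r_h$ is proportional to $\gamma^h$, and a terminal cost is absorbed into the last step. After a shift of the costs, this covers the model of \citet{santos}. We make no assumption on the number of successors of a state, on action gaps, or on ties.

\subsection{Risk-aware Markov decision processes}
For $\beta>0$, let $\ERM_\beta(z)=\beta^{-1}\ln\E[e^{\beta z}]$. Let $V_h^*(s)$ be the smallest ERM of the total cost from step $h$ onwards that any policy achieves from state $s$. We write
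\[
R_h=\sum_{j=h}^{H-1}r_j,\qquad M_h=e^{\beta R_h},\qquad \zeta_h=1-1/M_h .
\]
Note that $\zeta_h$ is of order $\min\{1,\beta R_h\}$. The normalized values $W_h(s)=e^{\beta V_h^*(s)}/M_h$ satisfy the exponential Bellman equations \citep{howard,fei,hau}
\begin{equation}\label{eq:bellman}
W_H=1,\qquad W_h(s)=\min_{a\in\A}Q_h(s,a),\qquad Q_h(s,a)=\E\big[w\,W_{h+1}(s')\big],
\end{equation}
where $(c,s')\sim P_h(\cdot\mid s,a)$ and $w=e^{\beta(c-r_h)}\in(0,1]$. Both $W_h$ and $Q_h$ take values in $[1/M_h,1]$. An action $a$ is \textit{$\eps$-optimal} if $Q_0(s_0,a)\le e^{\beta\eps}W_0(s_0)$.

A planner is \textit{$(\eps,\delta)$-correct} if, on every MDP satisfying Assumption~\ref{ass:mdp}, it stops almost surely and, with probability at least $1-\delta$, returns an $\eps$-optimal action and an estimate within $\eps$ of $V_0^*(s_0)$. We denote by $\N(\eps,\delta)$ the infimum, over such planners, of the worst-case expected number of calls. Our planner calls the simulator only at states it has already seen. Our general lower bound allows calls at any state. A planner is \textit{trajectory-based} if each of its calls either is made at the root or continues from the state returned by the preceding call.

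Throughout, the \textit{cost} of a procedure means its expected number of calls, and $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide absolute constants only. For $x,y>0$, let
\[
d(x,y)=\max\{x/y,\;y/x\}-1 .
\]
A positive random variable $\hat x$ is \textit{$u$-accurate} for $x$ if $\|d(\hat x,x)\|_2\le u$, where $\|\cdot\|_2$ is the $L^2$ norm.

\section{Multi-armed bandits with costly arms}\label{sec:bandits}
Seen from a decision node, each action is an arm, and pulling it launches a computation in the subtree below. In this section, we show how to pass two kinds of computation through the minimum in \eqref{eq:bellman}, each with overhead $O(A)$. Sec.~\ref{sec:select} treats estimators and Sec.~\ref{sec:coin} treats coins.

\subsection{Estimating the smallest value}\label{sec:select}
The first result adapts median elimination \citep{evendar} to relative errors with only two moments (proof in Appendix~\ref{app:select}).

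\begin{theorem}\label{theo:select}
Let $Q_a>0$ for $a\in\A$, let $W=\min_aQ_a$, and let $q\in[2,3]$. Suppose that, for every $a$ and $u\in(0,1]$, we can draw independent $u$-accurate estimates of $Q_a$ at cost at most $Lu^{-q}$ each. Then, for every $u\in(0,1]$, we can produce at cost $O(ALu^{-q})$ an action $\hat a$ and a number $\hat W$ such that $Q_{\hat a}$ and $\hat W$ are both $u$-accurate for $W$.
\end{theorem}

\subsection{A coin for the smallest bias}\label{sec:coin}
A \textit{coin} is a randomized procedure that makes some calls and then returns heads or tails. Its \textit{bias} is the probability of heads. Different flips are independent, but the outcome of a flip may depend on its running time. A flip can be paused, resumed or abandoned.

\begin{assumption}\label{ass:coins}
For each $a\in\A$ there is a coin with unknown bias $p_a>0$ and cost at most $\kappa p_a$, where $\kappa$ is a known integer. Every flip makes at least one call.
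\end{assumption}

\noindent In words, each coin produces one head per $\kappa$ calls or better. Let $p=\min_ap_a$. We want a coin with bias of order $p$ and cost $O(A\kappa p)$. We cannot afford to finish even one flip of each coin, since this may cost $\kappa\sum_ap_a$. We cannot abandon all long flips, since they may be the only ones that end in heads. Nor can we first identify the least likely coin, since seeing one head may take $\kappa$ calls, far more than $\kappa p$. Nevertheless, the following holds (proof in Appendix~\ref{app:mincoin}).

\begin{theorem}\label{theo:mincoin}
Under Assumption~\ref{ass:coins}, there is a coin, \MinCoin, with bias in $[p/96,\,120p]$ and cost at most $840A\kappa p$. It uses only $\kappa$ and flips of the given coins.
\end{theorem}

\begin{proof}[Proof sketch]
Count every flip that ends in heads as lasting $\kappa$ calls. The smallest mean duration is then of order $\kappa p$, and the task is to measure it. \MinCoin\ tests the thresholds $\mu=1,2,4,\dots$ in turn, asking whether every coin has mean duration above $\mu$. It carries an integer weight $n$ with mean at most one, and it may spend $O(An\mu)$ calls on threshold $\mu$.

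A coin may fail a test only because its long flips are too rare to appear among $n$ samples. In that case the procedure starts a new block of flips and follows it for as long as it remains unusually long compared with other blocks. The weight is multiplied by the time this lasts, in units of $n\mu$. An exact identity shows that this operation costs $O(n\mu)$ and never increases the expected weight. A constant fraction of the expected weight survives until $\mu$ is of order $\kappa p$, after which it decays geometrically.
\end{proof}

\noindent The overhead in Theo.~\ref{theo:mincoin} does not depend on $\kappa$ or $p$. This is essential: the overhead is paid at every level of the tree, and $\ln(1/p)$ can be of order $\beta H$.

\section{Entropic risk-aware tree search by rejection}\label{sec:tree}
Fix $\eta\in(0,1]$ and let $q=2+\eta$. Our planner consists of two mutually recursive procedures. For an absolute constant $C\ge8$, define
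\begin{equation}\label{eq:K}
K_H=0,\qquad L_h=M_h\zeta_h^{\,q}+K_{h+1},\qquad K_h=C\eta^{-2}A\,L_h .
\end{equation}
The procedures will satisfy the following properties at every depth $h$ and state $s$.
\begin{enumerate}
\item[(I1)] $\Coin_h(s)$ has bias $\theta_h(s)\in[W_h(s)/36,\,W_h(s)]$ and cost at most $K_hW_h(s)$.
\item[(I2)] For $u\in(0,1]$, $\Value_h(s,u)$ has cost at most $K_hu^{-q}$ and returns a $u$-accurate estimate of $W_h(s)$. If $h<H$, it also returns an action $\hat a$ such that $Q_h(s,\hat a)$ is $u$-accurate for $W_h(s)$.
\end{enumerate}

At depth $H$, the coin always returns heads and the value is $1$. At a depth $h<H$ with $M_h>2$, both procedures are built from the following \textit{action coin} for $(s,a)$:
\begin{quote}
Call the simulator to obtain $(c,s')$. With probability $w=e^{\beta(c-r_h)}$, flip $\Coin_{h+1}(s')$ and return its outcome. Otherwise, return tails.
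\end{quote}
Its bias is $p_a=\E[w\,\theta_{h+1}(s')]$. We call the state $s'$ of a flip that ends in heads an \textit{accepted successor}. Writing $\tilde\E$ for expectation over an accepted successor, we obtain from \eqref{eq:bellman} that
\begin{equation}\label{eq:factor}
Q_h(s,a)=p_a\,x_a,\qquad\text{where}\quad x_a=\tilde\E\left[\frac{W_{h+1}(s')}{\theta_{h+1}(s')}\right]\in[1,36].
\end{equation}
All the rarity is in $p_a$, which is estimated by counting flips. All the accurate search is in $x_a$, the mean of a bounded quantity. We estimate $x_a$ by multilevel Monte Carlo, calling $\Value_{h+1}$ on accepted successors only. Then $\Value_h$ applies Theo.~\ref{theo:select} to the resulting estimates of $Q_h(s,a)$.

$\Coin_h$ applies \MinCoin\ to the action coins. It then corrects the bias using one rough call to $\Value_h$, so that the factor $36$ does not grow with the depth. When $M_h\le2$ there are no rare events, and rejection is not needed. Appendix~\ref{app:upper} specifies both procedures in full and proves the following result.

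\begin{theorem}\label{theo:upper}
Let Assumption~\ref{ass:mdp} hold, let $\eta\in(0,1]$ and $0<\eps\le1/\beta$, and define
\begin{equation}\label{eq:U}
U=\sum_{h=0}^{H-1}\left(\frac{CA}{\eta^2}\right)^{h+1}M_h\left(\frac{\zeta_h}{\beta\eps}\right)^{2+\eta}.
\end{equation}
Then,
\begin{enumerate}
\item $\Value_0(s_0,\beta\eps)$ has cost at most $U$. Its output $\hat W$ gives an estimate $\hat V=R_0+\beta^{-1}\ln\hat W$ with $\|\hat V-V_0^*(s_0)\|_2\le\eps$.
\item the policy that plays the action returned by $\Value_h(s_h,2^{-h-1}\beta\eps)$ at each step $h$ has ERM at most $V_0^*(s_0)+\eps$. Planning for the whole episode has cost at most $16U$.
\item $\N(\eps,\delta)=O(U\ln(1/\delta))$ for every $\delta\in(0,1/4]$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We prove (I1) and (I2) by backward induction. The cost bound in (I1) is linear in $W_{h+1}$, so it passes through the expectation in \eqref{eq:bellman}. The action coin therefore has cost at most
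\[
1+K_{h+1}Q_h(s,a)\le(M_h+K_{h+1})\,Q_h(s,a).
\]
Hence an accepted successor costs $O(M_h+K_{h+1})$, whereas searching below each of $M_h$ sampled successors would cost $M_hK_{h+1}$. This is where the product becomes a sum. Theos.~\ref{theo:select} and~\ref{theo:mincoin} restore both properties at depth $h$, and unrolling \eqref{eq:K} gives \eqref{eq:U}.
\end{proof}

\noindent In the second statement, the ERM is taken over the randomness of the planner as well as that of the environment. Rare planning mistakes are thus weighted like any other rare loss.

\section{Lower bounds and illustrative cases}\label{sec:lower}
Let $\chi_h=M_h\big(\zeta_h/(\beta\eps)\big)^2$. Each term of \eqref{eq:U} corresponds to a hard instance, and trajectory-based planners face a harder one (proof in Appendix~\ref{app:lower}).

\begin{theorem}\label{theo:lower}
Let $\delta\in(0,1/4]$. Then,
\begin{enumerate}
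\item for every $h<H$ with $\zeta_h\ge44\beta\eps$, it holds that $\N(\eps,\delta)\ge\frac1{6000}A^{h+1}\chi_h\ln(1/\delta)$.
\item if $\zeta_{H-1}\ge44\beta\eps$, every trajectory-based $(\eps,\delta)$-correct planner has worst-case cost at least
\[
\frac1{6000}\,A^HM_0\left(\frac{\zeta_{H-1}}{\beta\eps}\right)^2\ln(1/\delta).
\]
\end{enumerate}
Both bounds hold on finite MDPs, and they hold even if only the value, or only the action, is required.
\end{theorem}

\noindent Suppose that $\zeta_{H-1}\ge44\beta\eps$, and choose $1/\eta=\ln(e\zeta_0/(\beta\eps))$ in Theo.~\ref{theo:upper}. For each fixed horizon, the two theorems then determine $\N(\eps,\delta)$ as $\max_hA^{h+1}\chi_h\ln(1/\delta)$, up to powers of this logarithm. For growing horizons, they give the following.

\begin{corollary}\label{cor:add}
Let $\eta\in(0,1]$, $\eps\le1/\beta$, $\delta\le1/4$ and $B=2CA/\eta^2$.
\begin{enumerate}
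\item If $r_0\ge r_1\ge\dots\ge r_{H-2}$, then
\[
\N(\eps,\delta)=O\left(\big(Be^{\beta R_0}+B^He^{\beta r_{H-1}}\big)\Big(\frac{\zeta_0}{\beta\eps}\Big)^{2+\eta}\ln\frac1\delta\right).
\]
\item If $r_h=1$ for all $h$, $\beta\ge1$ and $\beta\eps\le1/70$, then
\[
\Omega\left(Ae^\beta\max\{A,e^\beta\}^{H-1}\frac{\ln(1/\delta)}{(\beta\eps)^2}\right)\le\N(\eps,\delta)\le O\left(Be^\beta\max\{B,e^\beta\}^{H-1}\frac{\ln(1/\delta)}{(\beta\eps)^{2+\eta}}\right),
\]
whereas trajectory-based planners need $\Omega\big((Ae^\beta)^H\ln(1/\delta)/(\beta\eps)^2\big)$ calls.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\zeta_h\le\zeta_0$ and $\sum_h(B/2)^{h+1}M_h\le\max_hB^{h+1}M_h$. The sequence $\ln(B^{h+1}M_h)$ has non-decreasing increments $\ln B-\beta r_h$, so its maximum is at $h=0$ or $h=H-1$. This proves both upper bounds. In the second case, $\zeta_h\ge1-1/e\ge44\beta\eps$ for all $h<H$. The lower bounds follow from Theo.~\ref{theo:lower}, using its first part with $h=0$ and $h=H-1$.
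\end{proof}

\paragraph{Strong risk aversion}
Taking $\eta=1$, $\beta\eps=1/70$ and $\delta=1/4$ gives \eqref{eq:headline}. If $e^\beta\ge2CA$, then $\N=\Theta(Ae^{\beta H})$ with constants independent of $H$. The matching hard instance has a single decision, at the root.

\paragraph{Comparison with MCTS}
ERM-MCTS is trajectory-based. So is Acc-MCTS, the adaptation of the method of \citet{hayes} against which \citet{santos} compare it. Whatever their bonuses and backups, both need $\Omega((Ae^\beta)^H)$ calls. At $e^\beta=A$, this is of order $A^{2H}$, against $O(A)^{H+1}$ for our planner.

\paragraph{Discounted infinite horizon}
Let costs lie in $[0,1]$, with discount factor $\gamma\in[1/2,1)$ and $\eps\le\min\{1,1/\beta\}$. Truncate at the first $H$ with $\gamma^H/(1-\gamma)\le\eps/2$ and plan to accuracy $\eps/2$. Then $\beta r_{H-1}\le1/2$ and $\zeta_0/\beta\le1/(1-\gamma)$, so the cost is
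\[
O\left(\big(Be^{\beta/(1-\gamma)}+B^H\big)\big((1-\gamma)\eps\big)^{-2-\eta}\ln(1/\delta)\right).
\]
The search term $B^H$ does not involve $\beta$.

\section{Conclusion}
Under the entropic risk measure, the costs of search and of rare events add, provided that the planner can return to states it has seen. For planners that always restart from the root, they multiply. Our results concern sample complexity, and the constant $C$ given by our proofs is too large for the planner to be practical as written. When $e^\beta$ is below a constant multiple of $A$, we determine the growth rate only up to a constant factor. Whether it always equals $\max\{A,e^\beta\}$ remains open. We have also not treated the risk-seeking case $\beta<0$.

\appendix

\section{Extended related work}\label{app:related}

\subsection{Risk-neutral planning}
\citet{kearns} introduced planning with a cost independent of the number of states, together with the lower bound that hides a good leaf in a tree. \citet{grill} give problem-dependent bounds. Multilevel Monte Carlo \citep{heinrich,giles} has been applied to Bellman equations by \citet{beck} and \citet{meunier}. \citet{syed} obtain cost $\eps^{-2-\eta}$ for nested expectations of fixed depth with Lipschitz nonlinearities. Our dependence on $\eps$ comes from the same telescoping idea, and we do not claim it as new. These works control absolute errors, while the ERM calls for relative errors in exponentially small quantities.

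\subsection{Risk-aware learning and planning}
The closest work is that of \citet{santos}, whose problem we study. For tabular MDPs, \citet{mortensen} and \citet{bahrami} treat the recursive ERM with a generative model, and \citet{essakine} treat the finite-horizon ERM with trajectories. The factor $M_0\zeta_0^2=(M_0-1)^2/M_0$ already appears in the bounds of \citet{essakine}. Our lower bounds combine the rare-transition instances of these works with a hidden leaf, and their technique is standard. Tree search for nested conditional value-at-risk is analyzed by \citet{trinh} and \citet{pariente}. We know of no earlier planner for the ERM whose worst-case cost is below the product $(Ae^\beta)^H$.

\subsection{Bernoulli factories and rare events}
A Bernoulli factory turns coins of unknown bias into a coin whose bias is a prescribed function of theirs \citep{keane,dughmi}. Its cost is usually measured in flips. Theo.~\ref{theo:mincoin} only needs the bias up to a constant factor, but it must control running time when a single flip is too expensive to finish. Killing a computation and reweighting the survivors is a classical device in rare-event simulation \citep{kahn}. Increasing cutoffs for computations of unknown duration are used by \citet{luby}, with a logarithmic overhead that we must avoid here.

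\section{Properties of the estimators}\label{app:estimators}
We use two elementary facts about $d$. First, $d(x,y)=|x-y|/\min\{x,y\}$. Second, $\ln(1+d(x,y))=|\ln x-\ln y|$, so the factors $1+d$ are submultiplicative along chains and under products. We also use Wald's identity: flipping a coin of bias $p$ and cost $\tau$ until it shows $k$ heads has cost $k\tau/p$.

\begin{lemma}[Products]\label{lem:product}
Let $X,Y\ge0$ satisfy $\|X\|_2\le e^x-1$ and $\E[Y^2\mid X]\le(e^y-1)^2$, where $x,y\ge0$. Then $\|(1+X)(1+Y)-1\|_2\le e^{x+y}-1$.
\end{lemma}
\begin{proof}
The norm is at most $\|X\|_2+\|Y\|_2+\|XY\|_2$, and $\|XY\|_2\le(e^x-1)(e^y-1)$.
\end{proof}

The next lemma concerns the inverse sampling scheme of \citet{haldane}.

\begin{lemma}[Inverse sampling]\label{lem:inverse}
Let $u\in(0,1]$ and $k=\lceil6/u^2\rceil$. If a coin of bias $p>0$ takes $G$ flips to show $k$ heads, then $k/G$ is $u$-accurate for $p$.
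\end{lemma}
\begin{proof}
Let $Z=pG/k$. Then $\E Z=1$ and $\E(Z-1)^2\le1/k$. From the negative binomial law,
\[
\E\left[\frac{(k-1)(k-2)}{(G-1)(G-2)}\right]=\sum_{n\ge k}\binom{n-3}{k-3}p^k(1-p)^{n-k}=p^2 .
\]
Hence $\E Z^{-2}\le k^2/((k-1)(k-2))\le1+5/k$, using $k\ge6$. Since $\E Z^{-1}\ge1$, it follows that $\E(Z^{-1}-1)^2\le5/k$. Finally, $d(k/G,p)^2\le(Z-1)^2+(Z^{-1}-1)^2$, whose mean is at most $6/k\le u^2$.
\end{proof}

\begin{lemma}[Multilevel estimation]\label{lem:mlmc}
Let $q=2+\eta$ with $\eta\in(0,1]$, let $x\in\mathbb R$, and let $b>0$ be known. Suppose that, for each $\ell\ge0$, we can draw independent copies of a variable $D_\ell$ at cost at most $L2^{q\ell}$ each, where
\[
\|D_\ell\|_2\le b2^{-\ell}\qquad\text{and}\qquad\Big|x-\sum_{j=0}^{\ell}\E D_j\Big|\le b2^{-\ell}.
\]
Then, for every $u>0$, we can compute $\hat x$ with $\|\hat x-x\|_2\le u$ at cost $O(\eta^{-2}L(b/u)^q)$.
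\end{lemma}
\begin{proof}
We have $|x|\le2b$, so if $u\ge2b$ we return $0$. Otherwise, let $J=\lceil\log_2(3b/u)\rceil$. For $\ell=0,\dots,J$, average $\lceil\eta^{-1}2^{(2+\eta/2)(J-\ell)}\rceil$ copies of $D_\ell$, and let $\hat x$ be the sum of these averages. Note that $\sum_{i\ge0}2^{-\eta i/2}\le4/\eta$. The variance of $\hat x$ is at most
\[
b^24^{-J}\eta\sum_{\ell\le J}2^{-\eta(J-\ell)/2}\le4b^24^{-J},
\]
and its squared bias is at most $b^24^{-J}$. Their sum is less than $u^2$. The cost is at most
\[
2\eta^{-1}L2^{qJ}\sum_{\ell\le J}2^{-\eta(J-\ell)/2}\le8\eta^{-2}L(6b/u)^q. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{theo:select}}\label{app:select}
Let $\A_0=\A$ and $u_i=0.9^iu/100$. While $|\A_i|>1$, draw a fresh $u_i$-accurate estimate $\hat Q_a$ for each $a\in\A_i$. Let $\A_{i+1}$ consist of the $\lceil|\A_i|/2\rceil$ actions with the smallest estimates. Return the last remaining action $\hat a$, together with a fresh $(u/10)$-accurate estimate $\hat W$ of $Q_{\hat a}$.

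Condition on the rounds before round $i$. Let $a^*$ minimize $Q_a$ over $\A_i$, and put
\[
d_a=d(\hat Q_a,Q_a),\qquad\bar d=\frac2{|\A_i|}\sum_{a\in\A_i\setminus\{a^*\}}d_a .
\]
Suppose that $a^*$ is eliminated. Then every $a\in\A_{i+1}$ has $\hat Q_a\le\hat Q_{a^*}$, and hence $Q_a\le(1+d_a)(1+d_{a^*})Q_{a^*}$. At least one of these actions has $d_a\le\bar d$. Whether or not $a^*$ is eliminated, it follows that
\[
1\le\frac{\min_{a\in\A_{i+1}}Q_a}{\min_{a\in\A_i}Q_a}\le(1+\bar d)(1+d_{a^*}).
\]
Here $\bar d$ is independent of $d_{a^*}$ and $\|\bar d\|_2\le2u_i$. By Lemma~\ref{lem:product}, the ratio minus one has conditional $L^2$ norm at most $e^{3u_i}-1$.

We now apply Lemma~\ref{lem:product} across the rounds. Since $3\sum_iu_i\le0.3u$, we get $\|d(Q_{\hat a},W)\|_2\le e^{0.3u}-1\le u$. One more application gives $\|d(\hat W,W)\|_2\le e^{0.4u}-1\le u$.

In every round that is played, $|\A_i|=\lceil A2^{-i}\rceil\le2A2^{-i}$. The cost is therefore at most $L(10/u)^q+2AL(100/u)^q\sum_i(2\cdot0.9^3)^{-i}=O(ALu^{-q})$. \qed

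\section{Proof of Theorem~\ref{theo:mincoin}}\label{app:mincoin}
Fix $a^*$ with $p_{a^*}=p$, and let
\[
m=2\kappa p,\qquad\bar n=4/p .
\]
These quantities appear only in the analysis. We use Doob's maximal inequality for the reversed martingale of sample means: if $X_1,X_2,\dots$ are i.i.d.\ and non-negative, then
\begin{equation}\label{eq:maximal}
\PP\Big[\sup_{k\ge1}\tfrac1k(X_1+\dots+X_k)\ge x\Big]\le\E[X_1]/x\qquad\text{for all }x>0 .
\end{equation}

\subsection{Lengths and streams}
The \textit{length} $T_a$ of a flip of coin $a$ is $\kappa$ if the flip ends in heads or makes at least $\kappa$ calls. Otherwise it is the number of calls made. By Assumption~\ref{ass:coins},
\[
1\le T_a\le\kappa,\qquad\PP[T_a=\kappa]\ge p\ \text{ for all }a,\qquad\E T_{a^*}\le m .
\]
For an integer $x$, we can find $\min\{T_a,x\}$ with at most that many calls, by pausing the flip. The same is true of a sum of lengths. If we later resume with a larger $x$, the bound applies to the total number of calls.

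A \textit{stream} of coin $a$ is a sequence of independent copies of $T_a$, generated on demand. For a stream with partial sums $S_k$, let
\[
\nu(\mu)=\inf\{k\ge1:S_k\ge k\mu\},
\]
which is non-decreasing in $\mu$. For integers $\mu$ and $b$, we can decide whether $\nu(\mu)\le b$, and find $\nu(\mu)$ if so, with at most $\mu\min\{\nu(\mu),b\}$ calls.

\begin{lemma}\label{lem:stream}
\begin{enumerate}
\item For a stream of $a^*$, it holds that $\PP[\nu(\mu)<\infty]\le m/\mu$.
\item There is a variable $\nu^\circ$ with $\E\nu^\circ\le2/p$ that stochastically dominates $\nu(\mu)$ for every coin and every $\mu\le\kappa p/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:maximal}. For the second, each $T_a$ stochastically dominates $\kappa$ times a Bernoulli$(p)$ variable. Let $\nu^\circ$ be the value of $\nu(\kappa p/2)$ for a stream of such variables. The walk $S_k-k\kappa p/2$ has drift $\kappa p/2$, and it is at most $\kappa$ up to and including time $\nu^\circ$. Wald's identity gives $(\kappa p/2)\,\E\min\{\nu^\circ,k\}\le\kappa$ for all $k$.
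\end{proof}

\subsection{The jump}
For positive integers $n$ and $\mu$, the procedure $\Jump(a,n,\mu)$ is defined as follows. Let $x=n\mu$, and let $X_0,X_1,\dots$ be independent, each a sum of $n$ fresh copies of $T_a$. For $i=1,2,\dots$:
\begin{quote}
if $X_0<ix$, return $i-1$; otherwise, if $X_i\ge ix$, return $i$.
\end{quote}
Each sum is read only as far as the current comparison requires. The output is
\[
\omega=\min\{\lfloor X_0/x\rfloor,\;\sigma\},\qquad\text{where}\quad\sigma=\inf\{i\ge1:X_i\ge ix\}.
\]
Let $\Phi(y)=y$ for $y<\bar n$, and $\Phi(y)=3\bar n$ for $y\ge\bar n$.

\begin{lemma}\label{lem:jump}
\begin{enumerate}
\item It holds that $\E\omega\le\min\{1,\E T_a/\mu\}$.
\item The cost of $\Jump(a,n,\mu)$ is at most $4n\mu$.
\item If $n<\bar n$ and $\mu\le\kappa p/8$, then $\E\Phi(n\omega)\ge\Phi(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g_i=\PP[X_0\ge ix]$. The variables $X_0$ and $X_i$ have the same law, and each is independent of the event $\{\sigma\ge i\}$. Therefore
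\begin{equation}\label{eq:identity}
\PP[\omega\ge i]=g_i\,\PP[\sigma\ge i]=\PP[\sigma=i]\qquad\text{for all }i\ge1 .
\end{equation}
Summing over $i$ gives $\E\omega=\PP[\sigma<\infty]\le1$. Also, $\E\omega\le\E X_0/x=\E T_a/\mu$. This proves the first claim.

Reading $X_0$ takes at most $(\omega+1)x$ calls, whose mean is at most $2x$. For $i\ge1$, the sum $X_i$ is read only on the event $\{\omega\ge i\}$, which is independent of $X_i$. Reading it has cost at most $\E\min\{X_i,ix\}\le x(1+\sum_{1\le j<i}g_j)$. By \eqref{eq:identity}, these readings cost in total at most
\[
x\sum_{i\ge1}\PP[\sigma=i]\Big(1+\sum_{1\le j<i}g_j\Big)\le x\Big(1+\sum_{j\ge1}g_j\,\PP[\sigma\ge j]\Big)\le2x .
\]
This proves the second claim.

For the third, let $I=\lceil\bar n/n\rceil$, so that $(I-1)n<\bar n\le In<2\bar n$. Then $Ix\le2\bar n\cdot\kappa p/8=\kappa$, so one flip of length $\kappa$ forces $X_0\ge Ix$. Since $np<4$, we get
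\[
g_I\ge1-e^{-np}\ge np/8=n/(2\bar n).
\]
Moreover, $\Phi(n\omega)\ge n\min\{\omega,I-1\}+2\bar n\,\mathbf 1\{\omega\ge I\}$. Taking expectations and using \eqref{eq:identity},
\[
\E\Phi(n\omega)\ge n\,\PP[\sigma<I]+2\bar n\,g_I\,\PP[\sigma\ge I]\ge n=\Phi(n).\qedhere
\]
\end{proof}

\subsection{The coin}
\MinCoin\ assigns two \textit{permanent} streams to each coin and starts with weight $n=1$. It runs phases $j=0,1,\dots,\lfloor\log_2\kappa\rfloor$. Phase $j$ uses the threshold $\mu=2^j$ and has two steps.
\begin{enumerate}
\item If the values $\nu(\mu)$ of the $2A$ permanent streams sum to at most $2An$, skip step 2.
\item Set a budget $b\leftarrow0$. For each $a\in\A$ in turn, set $b\leftarrow b+n$ and open a \textit{fresh} stream of $a$.
\begin{itemize}
\item If $\nu(\mu)\le b$ for this stream, set $b\leftarrow b-\nu(\mu)$.
\item Otherwise, set $b\leftarrow0$ and $n\leftarrow n\cdot\Jump(a,n,\mu)$.
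\end{itemize}
\end{enumerate}
The phases end as soon as $n=0$. Let $n_j$ be the weight at the start of phase $j$, with $n_j=0$ for phases that are not reached. \MinCoin\ returns heads with probability
\[
\min\{1,Y/\kappa\},\qquad\text{where}\quad Y=\sum_j2^jn_j .
\]

The streams serve to prevent further jumps once the weight is of order $1/p$. The fresh streams do so for the rest of the current phase, and the permanent streams do so for the later phases. Let $\mathcal G$ be the $\sigma$-algebra generated by the permanent streams. Fresh streams and jumps use new flips, which are independent of $\mathcal G$ and of the past. By Lemma~\ref{lem:jump}, the weight is therefore a supermartingale conditionally on $\mathcal G$.

\paragraph{Upper bounds on the bias and the cost:}
In phase $j$, step 1 takes at most $2An_j2^j$ calls. Reading a fresh stream takes at most $\mu$ calls per unit removed from $b$. The expected total added to $b$ is at most $A\,\E n_j$, so the fresh streams cost at most $A2^j\E n_j$. By Lemma~\ref{lem:jump}, the jumps cost at most $4A2^j\E n_j$. Hence the cost of \MinCoin\ is at most $7A\,\E Y$, and its bias is at most $\E Y/\kappa$. It suffices to show that $\E Y\le120\kappa p$.

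Let $Z_1$ and $Z_2$ be the values of $\sup_kS_k/k$ for the two permanent streams of $a^*$. By \eqref{eq:maximal}, $\PP[\min\{Z_1,Z_2\}\ge x]\le(m/x)^2$, so $\E\min\{Z_1,Z_2\}\le2m$. Let $\Lambda=\max\{8m,\min\{Z_1,Z_2\}\}$. Then $\Lambda\ge1$ and $\E\Lambda\le10m$.

Consider a phase with $\mu=2^j>\Lambda$. One permanent stream has $\nu(\mu)=\infty$, so step 2 is not skipped. On the turn of $a^*$, the fresh stream passes with probability at most $m/\mu\le1/8$, by Lemma~\ref{lem:stream}. Otherwise the weight is multiplied by a jump of mean at most $1/8$. Consequently, $\E[n_{j+1}\mid\mathcal G]\le\E[n_j\mid\mathcal G]/4$.

Let $j_0$ be the least integer with $2^{j_0}>\Lambda$, so that $2^{j_0}\le2\Lambda$. Then
\[
\E[Y\mid\mathcal G]\le\sum_{0\le j<j_0}2^j+\sum_{j\ge j_0}2^j4^{-(j-j_0)}\le3\cdot2^{j_0}\le6\Lambda .
\]
Thus $\E Y\le60m=120\kappa p$.

\paragraph{Lower bound on the bias:}
Let $J$ be the least non-negative integer with $2^J>\kappa p/8$. Then $J\le\lfloor\log_2\kappa\rfloor$, and all phases before $J$ have $\mu\le\kappa p/8$.

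Let $\mathcal X$ be the event that the weight becomes at least $\bar n$ before phase $J$. Stop the process at that moment, or at the start of phase $J$ if $\mathcal X$ does not occur. By Lemma~\ref{lem:jump}, $\Phi(n)$ is a submartingale up to this time, conditionally on $\mathcal G$. It starts from $\Phi(1)=1$ and takes a bounded number of steps. Hence
\begin{equation}\label{eq:submart}
1\le\E[n_J\mathbf 1_{\mathcal X^c}\mid\mathcal G]+3\bar n\,\PP[\mathcal X\mid\mathcal G].
\end{equation}

Let $\mathcal E\in\mathcal G$ be the event that the values $\nu(\kappa p/8)$ of the permanent streams sum to at most $2A\bar n$. By Lemma~\ref{lem:stream}, this sum has mean at most $A\bar n$. So $\PP[\mathcal E]\ge1/2$.

Suppose that the weight has just reached $\bar n$ or more, in a phase before $J$. Let $\nu_1,\nu_2,\dots$ be the values of $\nu(\mu)$ for the fresh streams that remain in this phase. They are independent of each other, of the past and of $\mathcal G$. No further jump occurs in the phase if $\nu_1+\dots+\nu_k\le k\bar n$ for all $k$. By Lemma~\ref{lem:stream}, and by \eqref{eq:maximal} applied to copies of $\nu^\circ$, this has probability at least $1-2/(p\bar n)=1/2$. If $\mathcal E$ also holds, step 2 is skipped in every later phase before $J$, and so $n_J\ge\bar n$.

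On $\mathcal E$, we therefore obtain from \eqref{eq:submart} that
\[
\E[\min\{n_J,\bar n\}\mid\mathcal G]\ge\E[n_J\mathbf 1_{\mathcal X^c}\mid\mathcal G]+\frac{\bar n}2\,\PP[\mathcal X\mid\mathcal G]\ge\frac16 .
\]
Finally, $Y/\kappa\ge pn_J/8$ and $p\bar n/8\le1$. The bias is thus at least $\frac p8\,\E\min\{n_J,\bar n\}\ge p/96$. \qed

\section{Proof of Theorem~\ref{theo:upper}}\label{app:upper}
We construct procedures satisfying (I1) and (I2) by backward induction. Every invocation of a procedure uses fresh randomness.

\subsection{Base case: Level $H$}
Since $W_H=1$, the coin that always returns heads and the estimate $1$ satisfy (I1) and (I2) with $K_H=0$.

\subsection{Induction step: From level $h+1$ to level $h$}
Fix a state $s$. Write $Q_a=Q_h(s,a)$, $W=W_h(s)$, $W'=W_{h+1}(s')$ and $\theta'=\theta_{h+1}(s')$. In each of the two cases below, we first prove that
\begin{equation}\label{eq:Qest}
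\text{for all }a\in\A\text{ and }u\in(0,1],\text{ a }u\text{-accurate estimate of }Q_a\text{ has cost }O(\eta^{-2}L_hu^{-q}).
\end{equation}
We define $\Value_h(s,u)$ by applying Theo.~\ref{theo:select} to these estimates. It has the accuracy required by (I2), at cost $O(\eta^{-2}AL_hu^{-q})$. We then construct a coin with the bias required by (I1), at cost $O(\eta^{-2}AL_hW)$. None of the hidden constants depends on $C$. Taking $C$ to be a sufficiently large absolute constant therefore closes the induction.

\paragraph{Case $M_h>2$, the action coins:}
By (I1) at level $h+1$ and \eqref{eq:bellman}, the action coin of Sec.~\ref{sec:tree} has bias $p_a=\E[w\theta']\in[Q_a/36,Q_a]$. In the present case $\zeta_h^q\ge1/8$, so $M_h+K_{h+1}\le8L_h$. Using $M_hQ_a\ge1$, the cost of the action coin is at most
\[
1+\E[wK_{h+1}W']=1+K_{h+1}Q_a\le(M_h+K_{h+1})Q_a\le288L_hp_a .
\]
Thus Assumption~\ref{ass:coins} holds with $\kappa=\lceil288L_h\rceil$. Since $L_h\ge1/4$, we have $\kappa=O(L_h)$. Flipping until heads produces an accepted successor at cost at most $\kappa$. Its law is given by $\tilde\E[f(s')]=\E[w\theta'f(s')]/p_a$, which proves \eqref{eq:factor}.

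\paragraph{Case $M_h>2$, the estimates:}
To sample $D_\ell$, first draw an accepted successor $s'$. Then, independently given $s'$:
\begin{itemize}
\item count the number $G$ of flips of $\Coin_{h+1}(s')$ up to and including the first head;
\item obtain $\hat W_j$ from $\Value_{h+1}(s',2^{-j})$ for $j\in\{\ell-1,\ell\}$, with the convention $\hat W_{-1}=0$.
\end{itemize}
Set $D_\ell=G(\hat W_\ell-\hat W_{\ell-1})$. Given $s'$, we have $\E G=1/\theta'$, $\|G\|_2\le\sqrt2/\theta'$ and $\|\hat W_j-W'\|_2\le2^{-j}W'$ for $j\ge0$. Since $W'/\theta'\le36$, it follows that
\[
\|D_\ell\|_2\le108\sqrt2\cdot2^{-\ell},\qquad\Big|x_a-\sum_{j\le\ell}\E D_j\Big|=\left|\tilde\E\,\frac{W'-\E[\hat W_\ell\mid s']}{\theta'}\right|\le36\cdot2^{-\ell}.
\]
One sample has cost at most $\kappa+36K_{h+1}+2K_{h+1}2^{q\ell}=O(L_h2^{q\ell})$.

Lemma~\ref{lem:mlmc} now estimates $x_a$ with $L^2$ error $u/3$ at cost $O(\eta^{-2}L_hu^{-q})$. After clipping to $[1,36]$, this estimate is $(u/3)$-accurate. Independently, Lemma~\ref{lem:inverse} gives a $(u/3)$-accurate estimate of $p_a$ at cost $O(\kappa u^{-2})$. By Lemma~\ref{lem:product} and $e^{2u/3}-1\le u$, the product of the two is $u$-accurate for $Q_a$. This proves \eqref{eq:Qest}.

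\paragraph{Case $M_h>2$, the coin:}
We have $\min_ap_a\in[W/36,W]$. By Theo.~\ref{theo:mincoin}, \MinCoin\ applied to the action coins has bias in $[W/3456,120W]$. The \textit{raw coin} flips \MinCoin\ $3456$ times and returns heads if any flip does. Its bias $\vartheta$ and its cost $\tau$ satisfy
\[
W/2\le1-e^{-W}\le\vartheta=O(W),\qquad\tau=O(AL_hW).
\]
We define $\Coin_h(s)$ as follows.
\begin{quote}
Flip the raw coin, and return tails if it shows tails. Otherwise, count the number $G$ of further raw flips up to and including the next head. Obtain $\hat W$ from $\Value_h(s,1/2)$. Return heads with probability $\min\{1,G\hat W/9\}$.
\end{quote}
The definition is not circular, since $\Value_h$ uses only procedures of level $h+1$. The cost is
\[
\tau+\vartheta\big(\tau/\vartheta+O(\eta^{-2}AL_h)\big)=O(\eta^{-2}AL_hW).
\]

The bias is $\theta_h(s)=\vartheta\,\E\min\{1,G\hat W/9\}$, where $G$ and $\hat W$ are independent. We have $\E G=1/\vartheta$ and $\E G^2\le2/\vartheta^2$. We also have $W/2\le\E\hat W\le3W/2$ and $\E\hat W^2\le9W^2/4$. Using $y-y^2/4\le\min\{1,y\}\le y$, we get
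\[
\theta_h(s)\le\frac{\E\hat W}9\le\frac W6,\qquad
\theta_h(s)\ge\frac W{18}-\frac1{324}\cdot\frac2\vartheta\cdot\frac{9W^2}4\ge\frac W{18}-\frac W{36}=\frac W{36}.
\]

\paragraph{Case $M_h\le2$:}
Here $W\in[1/2,1]$, so a fair coin satisfies (I1) without any calls. To estimate $Q_a$, note that $wW'\in[1-\zeta_h,1]$. To sample $D_\ell$, call the simulator once to obtain $(c,s')$. Let $\hat W_j$ denote an output of $\Value_{h+1}(s',\zeta_h2^{-j})$, and set
\[
D_0=w\hat W_0-1,\qquad D_\ell=w(\hat W_\ell-\hat W_{\ell-1})\quad\text{for }\ell\ge1 .
\]
The moment conditions of Lemma~\ref{lem:mlmc} hold with $x=Q_a-1$ and $b=3\zeta_h$. One sample has cost at most $1+2K_{h+1}\zeta_h^{-q}2^{q\ell}\le2L_h\zeta_h^{-q}2^{q\ell}$. We can therefore estimate $Q_a$ with $L^2$ error $u/2$ at cost $O(\eta^{-2}L_hu^{-q})$. After clipping to $[1/2,1]$, the estimate is $u$-accurate. This proves \eqref{eq:Qest} and completes the induction.

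\subsection{Guarantees at the root}
Unrolling \eqref{eq:K} gives $K_0(\beta\eps)^{-q}=U$.

\paragraph{Proof of part 1 (value):}
This follows from (I2), since $|\hat V-V_0^*(s_0)|\le d(\hat W,W_0(s_0))/\beta$.

\paragraph{Proof of part 2 (policy):}
Let $u_h=2^{-h-1}\beta\eps$. The executed policy is randomized and Markov. Let $\bar W_h(s)$ be the expected product of the factors $w$ at steps $h,\dots,H-1$ under this policy, starting from $s$. By (I2), $\E Q_h(s,\hat a)\le(1+u_h)W_h(s)$. Backward induction with \eqref{eq:bellman} then gives
\[
\bar W_h(s)\le W_h(s)\prod_{j=h}^{H-1}(1+u_j).
\]
The ERM of the policy is $R_0+\beta^{-1}\ln\bar W_0(s_0)\le V_0^*(s_0)+\eps$. Since $K_{h+1}\le K_h/16$, the planning cost is at most $\sum_h8^{h+1}16^{-h}U\le16U$.

\paragraph{Proof of part 3 (confidence):}
Run $\Value_0(s_0,\beta\eps/4)$ independently $k=\lceil\log_2(2/\delta)\rceil$ times. By Markov's inequality for the squared error, each run returns an $(\eps/2)$-optimal action with probability at least $3/4$. So at least one run does, with probability at least $1-\delta/2$.

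For each distinct action returned, take the median of $O(\ln(k/\delta))$ estimates from \eqref{eq:Qest} with $u=\beta\eps/8$. Each estimate is within a factor $e^{\beta\eps/4}$ of its target with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians are within this factor with probability at least $1-\delta/2$.

On both events, the action with the smallest median is $\eps$-optimal, and that median determines $V_0^*(s_0)$ to within $\eps$. There are at most $A$ distinct actions, and each estimate has cost $O(U/A)$. The total cost is therefore $O(U\ln(1/\delta))$. \qed

\section{Proof of Theorem~\ref{theo:lower}}\label{app:lower}
We use the change-of-measure inequality of \citet[Lemma~1]{kaufmann}, in the following form. Suppose that two instances differ only in the law returned by one call $i$, which is $P$ in the first and $P'$ in the second. Suppose that some event determined by the planner's output has probability at least $1-\delta$ in the first instance and at most $\delta$ in the second. Then the number $N_i$ of times the planner makes this call in the first instance satisfies
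\begin{equation}\label{eq:change}
\E[N_i]\,\mathrm{KL}(P,P')\ge\ln\frac1{2.4\delta}\ge\frac13\ln\frac1\delta\qquad\text{for }\delta\le1/4 .
\end{equation}

\paragraph{Proof of part 1:}
Up to depth $h$, the state is the sequence of actions taken so far, and the costs before step $h$ are zero. The state-action pairs at step $h$ are indexed by $i\in\A^{h+1}$, and we call them \textit{leaves}. Leaf $i$ causes an accident with probability $(1-t_i)/(2M_h)$. After an accident, the cost at each step $j\ge h$ is $r_j$. Without one, all these costs are zero. Heading for a leaf with parameter $t\in[0,1]$ gives the ERM
\begin{equation}\label{eq:v}
v(t)=\beta^{-1}\ln\big(z+\zeta_h(1-t)/2\big),\qquad\text{with }z=1 .
\end{equation}

The argument that follows uses only $z\in[1,2]$. Let $\Delta=11\beta\eps/\zeta_h\le1/4$. The argument of the logarithm in \eqref{eq:v} is at most $5/2$, so
\[
v(t)-v(t+\Delta)\ge\frac{\zeta_h\Delta}{5\beta}>2\eps\qquad\text{for }t\in\{0,\Delta\}.
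\]

Fix an action $a_1$. In the \textit{base instance}, $t_i=\Delta$ for the leaves that begin with $a_1$, and $t_i=0$ for the others. There are at least $A^{h+1}/2$ leaves of the second kind. For each such leaf, define an alternative instance by changing its parameter to $2\Delta$.

The action $a_1$ is the only $\eps$-optimal action in the base instance, and it is not $\eps$-optimal in any alternative. The optimal value of each alternative also differs from that of the base instance by more than $2\eps$. Hence \eqref{eq:change} applies whether the planner returns an action or a value.

Let $y=1/(2M_h)$ and $y'=(1-2\Delta)y$. Then $y'(1-y')\ge y/4$, and
\[
\mathrm{KL}(P,P')\le\frac{(y-y')^2}{y'(1-y')}\le\frac{8\Delta^2}{M_h}=\frac{968}{\chi_h}.
\]
Summing \eqref{eq:change} over the alternatives, we find that in the base instance
\begin{equation}\label{eq:leafcalls}
\E[\text{number of calls at leaves}]\ge\frac{A^{h+1}\chi_h\ln(1/\delta)}{2\cdot968\cdot3}\ge\frac{A^{h+1}\chi_h\ln(1/\delta)}{6000}.
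\end{equation}

\paragraph{Proof of part 2:}
For $H=1$, this is part 1. For $H\ge2$, take the construction above with $h=H-1$, let $g=M_{H-1}/M_0$, and make two changes.
\begin{itemize}
\item An action at the root enters its subtree only with probability $g$, and then incurs cost $r_0$. Otherwise it leads, at no cost, to an absorbing state with zero costs.
\item Inside the tree, each step $j\in\{1,\dots,H-2\}$ has cost $r_j$.
\end{itemize}
A trajectory that enters the tree pays $R_0-r_{H-1}=\beta^{-1}\ln(1/g)$ before the last step. Heading for a leaf with parameter $t$ thus gives the exponential moment
\[
(1-g)+g\cdot g^{-1}\big(1+\zeta_{H-1}(1-t)/2\big).
\]
This yields \eqref{eq:v} with $z=2-g\in[1,2]$, so \eqref{eq:leafcalls} still holds.

For a trajectory-based planner, each call at a leaf is preceded by its own call at the root that entered the tree. Each call at the root enters the tree with probability $g$, independently of the past. The expected number of calls at the root is therefore at least $1/g$ times the bound in \eqref{eq:leafcalls}. Since $\chi_{H-1}/g=M_0\big(\zeta_{H-1}/(\beta\eps)\big)^2$, the claim follows. \qed

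\end{document}
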